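# Monotone Continuous-Time Mean Field Games with Finite State Spaces Can Have Only Uncomputable Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for mean field games (MFGs) are usually certified by small exploitability, and their output is then read as an approximation of a Nash equilibrium. This paper shows that, in continuous time, the second step can be impossible even under Lasry–Lions monotonicity. We construct a single monotone game with finitely many states, two actions, horizon one, constant jump rates and rational polynomial rewards whose equilibrium set no algorithm can approximate. Its entropy-regularized equilibria are unique and computable, and they converge to a Nash equilibrium as the temperature vanishes, but at no computable rate. We also characterize the sets of equilibrium outcomes of monotone polynomial games: they are exactly the nonempty, compact, convex, effectively closed sets. Finally, when the game is part of the input, no algorithm improves on the trivial worst-case error for the terminal distribution.

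## I. Introduction

Mean field games (MFGs) [1], [2] are used to predict how large populations of competing agents behave. When the agents follow controlled Markov chains in continuous time [3], the prediction is a curve in a finite-dimensional simplex, and one would like to compute it.

To this end, Eich, Fabian, Cui and Koeppl [4] introduce regularized equilibria (RE) for such games as approximations of Nash equilibria (NE). They observe that lower temperatures reduce exploitability but destabilize their algorithms, and they propose adaptive regularization as a next step. This raises the question of how low the temperature must be for the predicted population to be close to that of an NE. In the terminology of [5], the question is whether weak approximation can be turned into strong approximation.

The most favorable standard setting is that of Lasry–Lions monotone games. There, fictitious play reduces exploitability [6], and proximal iterates converge in discrete time [7]. For continuous-time finite-state games, Bayraktar, Ekren, Vy and Zhang [8] reach exploitability $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. Their rates for the population flow require strong monotonicity or, for a class of diffusions, uniformly convex control costs.

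Known obstructions concern other settings. Discrete-time MFGs are PPAD-hard in general [9], and the existence of NE with prescribed payoffs is undecidable in infinite-horizon stochastic games [10]. Closest to our results, Neumann [11] characterizes the fixed-point sets of computable nonexpansive maps and shows that they may contain no computable point. Such maps are given by arbitrary programs, so the undecidable set can be written directly into the data. Our data are finitely many rational numbers, and the equilibria of the discrete-time counterparts are solutions of finite polynomial systems.

Our contributions are the following:

- We construct a monotone polynomial game whose NE cannot be approximated by any algorithm.
- We determine all equilibrium outcome sets of monotone polynomial games, and show that the trivial error bound for predicting the terminal distribution is optimal.
- We prove that RE of monotone polynomial games converge to an NE, and that in general no computable temperature schedule achieves a prescribed distance.
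- Without monotonicity, we obtain the first result for rates and rewards that are affine in the mean field.

## II. Polynomial MFGs in Continuous Time

*Notation: $\mathcal P(\mathcal X)$ is the simplex over a finite set $\mathcal X$, with the $L_1$ norm $\|\cdot\|$. For paths, $d(\mu,\nu)=\sup_t\|\mu_t-\nu_t\|$. Euclidean and operator norms are written $|\cdot|$. For a square matrix, $A\succeq cI$ means $v\cdot Av\ge c|v|^2$ for all $v$. Since $\pi$ denotes policies, we write $\varpi=3.14\ldots$. All polynomials have rational coefficients.*

### A. Mean Field Game

We use the model of [4] with horizon one and zero terminal reward. A *controlled chain* consists of finite state and action sets $\mathcal X,\mathcal U$, a rational initial distribution $\mu_0$, and rational jump rates $\Lambda(x,x',u)$ whose rows sum to zero. A measurable Markov policy $\pi$ induces the mean field $\mu^\pi$ through
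$$\dot\mu_t(x')=\sum_{x,u}\Lambda(x,x',u)\,\mu_t(x)\,\pi_t(u\mid x).$$
Let $\mathcal M$ be the set of these mean fields.

**Definition 1.** A *polynomial game* is a controlled chain together with a polynomial map $f:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$, where $f_x(\mu_t)$ is the running reward in state $x$. It is *monotone* if
$$(f(\mu)-f(\nu))\cdot(\mu-\nu)\le0\qquad\text{for all }\mu,\nu\in\mathcal P(\mathcal X),$$
and *strictly monotone* if, in addition, equality implies $\mu=\nu$.

### B. Equilibria

*a) Nash equilibria.* An agent who plays $\hat\pi$ against $\pi$ earns $J(\hat\pi,\pi)=\int_0^1f(\mu^\pi_t)\cdot\mu^{\hat\pi}_t\,dt$. The exploitability of $\pi$ therefore depends only on $\mu=\mu^\pi$ and equals
$$\Delta(\mu)=\max_{\nu\in\mathcal M}\int_0^1f(\mu_t)\cdot(\nu_t-\mu_t)\,dt .$$
The mean fields of NE form the set $\mathcal E=\{\mu\in\mathcal M:\Delta(\mu)=0\}$.

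*b) Regularized equilibria.* At temperature $\alpha>0$ the objective is $J_\alpha(\hat\pi,\pi)=J(\hat\pi,\pi)+\alpha\mathcal H(\hat\pi)$, where
$$\mathcal H(\pi)=-\int_0^1\sum_{x,u}\mu_t^\pi(x)\,\pi_t(u\mid x)\log\pi_t(u\mid x)\,dt.$$
An RE is a policy $\pi^\alpha$, with mean field $\mu^\alpha$, such that
$$\pi^\alpha_t(u\mid x)=e^{(Q_t(x,u)+\dot V_t(x))/\alpha},\qquad -\dot V_t(x)=\alpha\log\sum_ue^{Q_t(x,u)/\alpha}.\tag{1}$$
Here $V_1=0$ and $Q_t(x,u)=f_x(\mu^\alpha_t)+\sum_{x'}\Lambda(x,x',u)V_t(x')$. An RE exists for every $\alpha>0$ whenever the rates and rewards are Lipschitz [4, Thm. 1].

### C. Computability of Equilibria

**Definition 2.** The equilibria of a game are *approximable* if some algorithm, given a rational $\varepsilon>0$, returns a piecewise linear path $\hat\mu$ with rational data and $d(\hat\mu,\mathcal E)\le\varepsilon$.

The algorithm may be designed for the particular game, may run arbitrarily long, and may approach different equilibria for different $\varepsilon$. In particular, one computable element of $\mathcal E$ would suffice.

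**Theorem 1.** *There is a monotone polynomial game with two actions whose equilibria exist but are not approximable. In particular, none of its NE has a computable mean field.*

Next, we describe all possible outcome sets. A compact set $Z\subset\mathbb R^m$ is *effectively closed* if a program enumerates rational open balls whose union is the complement of $Z$. By compactness, it is equivalent that the polynomials which are negative on $Z$ can be enumerated. Given a bounding box, either program can be computed from the other.

**Theorem 2.** *For $\mathcal K\subset\mathbb R^m$, the following are equivalent:*

1. *$\mathcal K=\{L\mu_1:\mu\in\mathcal E\}$ for some monotone polynomial game and some rational matrix $L$.*
2. *$\mathcal K$ is nonempty, compact, convex and effectively closed.*

For finite games, the corresponding universality result gives the nonempty compact semialgebraic sets [12]. Theorem 2 includes, for example, intervals whose endpoints encode the halting problem.

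Two distributions are always within $L_1$ distance $2$. When the reward is part of the input, this bound cannot be improved.

**Theorem 3.** *For every $\varepsilon>0$ there is a controlled chain with the following property. Let an algorithm assign a rational $\hat\mu\in\mathcal P(\mathcal X)$ to every monotone polynomial reward on this chain. Then for some such reward, $\|\hat\mu-\mu_1\|>2-\varepsilon$ for all $\mu\in\mathcal E$.*

The Left-Right and SIS models of [4] are *affine games*: their rates and rewards are affine functions of the current mean field, with rational coefficients. This class is already hard.

**Theorem 4.** *There is an affine game, not necessarily monotone, whose equilibria exist but are not approximable.*

## III. Learning Monotone Mean Field Equilibria

Regularization itself behaves well in monotone games. The following is an entropic analogue of the classical convergence of Tikhonov regularization [13].

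**Theorem 5.** *In a monotone polynomial game, the RE is unique for each $\alpha>0$, its mean field is computable uniformly in rational $\alpha$, and $\Delta(\mu^\alpha)\le\alpha\log|\mathcal U|$. As $\alpha\to0$, the mean fields $\mu^\alpha$ converge uniformly to an element of $\mathcal E$. If the game is strictly monotone, then $d(\mu^\alpha,\mathcal E)=O(\alpha^c)$ for some $c>0$.*

Theorems 1 and 5 together show that, without strictness, there need not be any computable rate.

**Corollary 1.** *In the game of Theorem 1, every computable sequence of rational temperatures $\alpha_k>0$ satisfies $d(\mu^{\alpha_k},\mathcal E)>2^{-k}$ for infinitely many $k$.*

The corollary covers adaptive schedules, because the program producing $\alpha_k$ may inspect all earlier computations. It also excludes every error bound $d(\mu,\mathcal E)\le\phi(\Delta(\mu))$ with $\phi$ computable, nondecreasing and $\phi(0)=0$.

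The phenomenon does not occur with finitely many time steps. There, the equilibria form a semialgebraic set defined over $\mathbb Q$, and quantifier elimination finds one of them.

## IV. Hard Instances

All our hard games come from one construction. Fix integers $m,r\ge1$. Call a path $\eta:[0,1]\to\mathbb R^m$ *admissible* if $\dot\eta$ is Lipschitz, $\eta(0)=\dot\eta(0)=0$, and
$$r^{-2}\ddot\eta+2r^{-1}\dot\eta+\eta\in[-1,1]^m\quad\text{a.e.}$$
A *tube* is an effectively closed set $Z\subset[0,1]\times[-1,1]^m$ that has convex sections $Z_t$ and contains the graph of an admissible path. That path need not be computable.

**Theorem 6.** *There are a controlled chain with $\mathcal U=\{\pm1\}^m$, a rational matrix $L$ and an integer $\omega\ge1$ with the following property. From a program for a tube $Z$ one can compute a monotone polynomial reward such that:*

1. *every admissible path with graph in $Z$ equals $(L\mu_t)_t$ for some $\mu\in\mathcal E$;*
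2. *every $\mu\in\mathcal E$ satisfies $L\mu_{t_j}\in Z_{t_j}$ at the times $t_j=1-e^{-(j+1/2)\varpi/\omega}$, $j=0,1,\ldots$*

The population has three parts. The *output* agents produce the path $L\mu_t$. The *core* agents follow a polynomial flow that lists inequalities valid on $Z$, and they run this flow for an infinite internal time before each $t_j$. The *alarm* agents gain, at the expense of the output agents, if a listed inequality is violated.

Several ingredients have precedents. Searching for integer solutions with trigonometric functions is due to Richardson [14]. Polynomial flows can simulate Turing machines [15], also on spheres [16]. Infinite computations are compressed into finite time by discontinuous systems in [17], [18]. That strong discounting makes prescribed dynamics optimal is the idea of Boldrin and Montrucchio [19]. The main new step is Lemma 4, which enforces infinitely many such compressed runs with one polynomial reward that is monotone on the whole simplex.

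## V. Conclusion and Discussion

In monotone continuous-time MFGs, exploitability can be reduced at a polynomial rate, while the distance to the equilibria may admit no computable guarantee. Quantitative claims about the equilibrium population therefore need more than monotonicity, and for polynomial rewards strict monotonicity suffices.

Our games have many states, rewards of high degree and several equilibria. The results are worst-case statements and do not imply that the small examples in [4] are hard. We leave open whether Theorem 1 holds for games that are both monotone and affine, or both monotone and potential.

## Appendix

### A. Proofs

Theorems 6 and 4 are proved in Appendix B.

**Lemma 1.** *The set $\mathcal M$ is convex and compact, and a finite $h$-net of $\mathcal M$ can be computed for each rational $h>0$.*

*Proof:* A path starting at $\mu_0$ lies in $\mathcal M$ exactly when there is a measurable $\xi_t(x,u)\ge0$ with $\sum_u\xi_t(x,u)=\mu_t(x)$ and $\dot\mu_t(x')=\sum_{x,u}\Lambda(x,x',u)\xi_t(x,u)$. These conditions are linear and pass to weak-$*$ limits of $\xi$, and the paths are uniformly Lipschitz. This gives convexity and compactness.

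Average a policy over intervals of length $1/n$ and round its values to multiples of $1/n$. Let $A_t,\bar A_t$ be the old and new generators. Since $\mu$ is Lipschitz, $\int_0^t\mu_{t'}(A_{t'}-\bar A_{t'})\,dt'=O(1/n)$. By Gronwall's inequality the mean field changes by $O(1/n)$, with a computable constant. $\square$

*Proof of Theorem 5:* Fix an RE $\pi^\alpha$ and put
$$\mathcal D_\alpha(\pi)=\int_0^1\sum_x\mu^\pi_t(x)\,\mathrm{KL}\big(\pi_t(\cdot\mid x)\,\|\,\pi^\alpha_t(\cdot\mid x)\big)\,dt .$$
Integrating $\frac{d}{dt}(\mu_t^\pi\cdot V_t)$ and using (1) gives $J_\alpha(\pi^\alpha,\pi^\alpha)-J_\alpha(\pi,\pi^\alpha)=\alpha\mathcal D_\alpha(\pi)$. By monotonicity,
$$\alpha\mathcal D_\alpha(\pi)\le J_\alpha(\pi^\alpha,\pi)-J_\alpha(\pi,\pi).\tag{2}$$
Let $\bar\Lambda$ be the largest total jump rate. Duhamel's formula and Pinsker's inequality give
$$d(\mu^\pi,\mu^\alpha)\le2\bar\Lambda\int_0^1\sum_x\mu_t^\pi(x)\|\pi_t(\cdot\mid x)-\pi_t^\alpha(\cdot\mid x)\|\,dt\le2\bar\Lambda\sqrt{2\mathcal D_\alpha(\pi)}.\tag{3}$$

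If $\pi$ is another RE, the right side of (2) is nonpositive. Hence the mean fields agree, and by (1) so do the policies.

To compute $\mu^\alpha$, search through the piecewise constant rational policies for one whose regularized exploitability is below a given tolerance. This quantity is computed by integrating Lipschitz ODEs. The search ends because it is continuous in the policy and $\pi^\alpha$ is continuous in time. Then (2) and (3) bound the error. The bound on $\Delta(\mu^\alpha)$ follows from $0\le\mathcal H\le\log|\mathcal U|$.

For $\alpha'<\alpha$, inequality (2) and the equilibrium property of $\pi^{\alpha'}$ give
$$\alpha\mathcal D_\alpha(\pi^{\alpha'})\le(\alpha-\alpha')\big(\mathcal H(\pi^\alpha)-\mathcal H(\pi^{\alpha'})\big).$$
Thus $\mathcal H(\pi^\alpha)$ is nondecreasing in $\alpha$ and converges as $\alpha\to0$. By (3),
$$d(\mu^{\alpha'},\mu^\alpha)^2\le8\bar\Lambda^2\big(\mathcal H(\pi^\alpha)-\mathcal H(\pi^{\alpha'})\big).$$
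So $\mu^\alpha$ converges in $\mathcal M$, and the limit lies in $\mathcal E$ by continuity of $\Delta$.

In the strictly monotone case, the Łojasiewicz inequality [20] gives $(f(\mu)-f(\nu))\cdot(\nu-\mu)\ge c\|\mu-\nu\|^p$ on the simplex for some $c,p>0$. For $\mu^*\in\mathcal E$ this yields $c\int_0^1\|\mu^\alpha_t-\mu_t^*\|^pdt\le\Delta(\mu^\alpha)$. The paths are uniformly Lipschitz, so $d(\mu^\alpha,\mu^*)^{p+1}=O(\alpha)$. $\square$

*Proof of Theorem 1:* Apply Theorem 6 with $m=r=1$. Let $I_j=\{\iota\}$ if Turing machine $j$ halts on input $j$ with output $\iota\in\{\pm1\}$, and let $I_j=[-1,1]$ otherwise. With $s=1-t$ and $\theta=\omega\log(1/s)$, define
$$Z_t=\delta s^3\sin^4\theta\cdot I_j\quad\text{for }j\varpi\le\theta\le(j+1)\varpi,\qquad Z_1=\{0\}.$$
This set is effectively closed. Indeed, start from $\{|\eta|\le\delta s^3\sin^4\theta\}$, and when machine $j$ outputs $\iota$, remove the open set
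$$\{j\varpi<\theta<(j+1)\varpi,\ \iota\eta<\delta s^3\sin^4\theta\}.$$
Any choice of $\iota_j\in I_j$ gives a $C^2$ path $\delta s^3\sin^4\theta\cdot\iota_j$ in $Z$, which is admissible for a small rational $\delta>0$. So $Z$ is a tube, and the resulting game has equilibria.

Suppose they are approximable. Then a machine can, on input $j$, compute a rational number within $\delta(1-t_j)^3/2$ of $L\mu_{t_j}$ for some $\mu\in\mathcal E$. Let it output $-1$ if this number is positive and $+1$ otherwise. Let $j$ be the index of this machine and $\iota$ its output on input $j$. Every $\mu\in\mathcal E$ then has $L\mu_{t_j}=\iota\delta(1-t_j)^3$. So the computed number has sign $\iota$ and the output is $-\iota$, a contradiction. $\square$

*Proof of Theorem 2:* Assume the first statement. The set $\mathcal E$ is nonempty by Theorem 5 and compact by Lemma 1. By Minty's argument, $\mu\in\mathcal M$ lies in $\mathcal E$ exactly when $\int f(\nu_t)\cdot(\nu_t-\mu_t)\,dt\le0$ for all $\nu\in\mathcal M$. One direction is monotonicity, and the other follows by letting $\nu$ tend to $\mu$ along a segment. Hence $\mathcal E$ is convex.

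A polynomial $g$ is negative on $\mathcal K$ exactly when
$$\min_{\mu\in\mathcal M}\max\{\Delta(\mu),-g(L\mu_1)\}>0 .$$
By Lemma 1, both $\Delta$ and this minimum are computable. So $\mathcal K$ is effectively closed.

Conversely, after a rational rescaling, let $\mathcal K\subset[-1,1]^m$. Put $\gamma=(1+4/r+2/r^2)^{-1}$ and
$$Z_t=\gamma t^2\mathcal K.\tag{4}$$
The set $Z$ is a polynomial image of $[0,1]\times\mathcal K$, hence effectively closed. Each path $\gamma t^2k$ with $k\in\mathcal K$ is admissible, so it is an equilibrium output by Theorem 6. Every $\mu\in\mathcal E$ satisfies $L\mu_{t_j}\in\gamma t_j^2\mathcal K$, and letting $j\to\infty$ gives $L\mu_1\in\gamma\mathcal K$. Thus $\{\gamma^{-1}L\mu_1:\mu\in\mathcal E\}=\mathcal K$. $\square$

*Proof of Theorem 3:* In the construction below, the output agents have mass $1-\varepsilon_0$, for any chosen rational $\varepsilon_0\in(0,1)$. Each of them carries a label in $\{\pm1\}^m$, and $L\mu$ is their mean label. Choose $\varepsilon_0$, $m$ and then $r$ so that $\varepsilon_0$, $2^{-m}$ and $m(1-\gamma)/2$ are at most $\varepsilon/8$.

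Let $\mathcal K_j=\{k\}$ if machine $j$ outputs $k\in\{\pm1\}^m$ on input $j$, and let $\mathcal K_j=[-1,1]^m$ otherwise. By (4) and Theorem 6, we can compute from $j$ a monotone reward $f^j$ with $\{L\mu_1:\mu\in\mathcal E\}=\gamma\mathcal K_j$.

Consider the machine that, on input $j$, runs the given algorithm on $f^j$ and outputs a label $k$ of least predicted mass. That mass is at most $\varepsilon/8$. If $j$ is the index of this machine, then $L\mu_1=\gamma k$ in every equilibrium. By a union bound over coordinates, the true mass of label $k$ is at least $1-\varepsilon/4$. Hence $\|\hat\mu-\mu_1\|\ge2(1-3\varepsilon/8)>2-\varepsilon$. $\square$

### B. System Descriptions

#### 1) The search flow

Put $n=m+3$. We use the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form [21]. It provides $N\ge n$ such that, from any program enumerating a set $W\subset\mathbb Z^n$, one can compute an integer polynomial $D$ in $N$ variables with
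$$W=\{\bar k:k\in\mathbb Z^N,\ D(k)=0\}.\tag{5}$$
Here the bar denotes the first $n$ coordinates.

**Lemma 2.** *There are a polynomial vector field $P$ and a solution $Y=(Y_0,\tilde Y)$ of $dY/d\tau=P(Y)$ on $[0,\infty)$ with $|Y|=1$, $Y_0>0$ and $Y(0)=Y^\circ:=(1,0,\ldots,0)$. There are also functions $p(\tau)\in\mathbb R^N$ and $\rho(\tau)\in\mathbb R$, polynomial in $\tilde Y/Y_0$, such that:*

1. *$\operatorname{dist}(p(\tau),\mathbb Z^N)^2\le\rho(\tau)$ for all $\tau$;*
2. *for every $k\in\mathbb Z^N$, $(p,\rho)\to(k,0)$ along some sequence $\tau\to\infty$.*

*Proof:* Let $q_i$ be the $i$-th prime. Put $\sigma=1/(1+\tau)$, $g=2\arctan\tau+\sigma$, $c_i=\cos(\sqrt{q_i}\,\tau)$ and
$$\varphi_i=\frac{c_i}{1-c_i^2+\sigma}-1,\qquad p_i=\frac{\varphi_i}{g},\qquad\rho=\sum_{i=1}^N\big(2\sin^2\varphi_i+8\sigma^2\varphi_i^2\big).$$
The function $g$ increases from $1$ to $\varpi$, and $\varpi-g\le4\sigma$. Hence $\operatorname{dist}(p_i,\mathbb Z)\le|\sin\varphi_i|+2\sigma|\varphi_i|$, which gives the first claim.

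Given $k$, choose $\psi_i\in(0,\varpi)$ with $\cos\psi_i/\sin^2\psi_i=1+\varpi k_i$. The numbers $\sqrt{q_i}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $c_i\to\cos\psi_i$ for all $i$ along some sequence $\tau\to\infty$. Then $\varphi_i\to\varpi k_i$, which gives the second claim.

The functions
$$\tau,\quad \sigma,\quad \frac1{1+\tau^2},\quad \frac1g,\quad c_i,\quad \frac{dc_i}{d\tau},\quad \frac1{1-c_i^2+\sigma},\quad \sin\varphi_i,\quad \cos\varphi_i$$
solve an autonomous polynomial system with rational initial values, and $p,\rho$ are polynomials in them. After a translation, write this system as $dX/d\tau=\Xi(X)$ with $X(0)=0$, and let $d_0=\deg\Xi$.

Put $Y=(1,X)/|(1,X)|$ and $\hat\Xi(Y)=(0,Y_0^{d_0}\Xi(\tilde Y/Y_0))$. Then $dY/d\tau=Y_0^{-d_0}P(Y)$ for the polynomial field $P=Y_0(\hat\Xi-(Y\cdot\hat\Xi)Y)$. The new time $\int_0^\tau Y_0^{-d_0}$ is an increasing bijection of $[0,\infty)$, so passing to it preserves both claims. $\square$

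#### 2) Testing a tube

Let $\psi(t,\eta)=(\eta,1,t,t^2)\in\mathbb R^n$.

**Lemma 3.** *From a program for a tube $Z$ one can compute a function $\ell(\tau,t,\eta)$, polynomial in $(p(\tau),\rho(\tau),t,\eta)$ and affine in $\eta$, such that:*

1. *$\ell(\tau,t,\eta)\le0$ for all $\tau$ and all $(t,\eta)\in Z$;*
2. *if $t^\circ\in[0,1]$ and $\eta^\circ\notin Z_{t^\circ}$, there are $\tau_i\to\infty$ such that $\lim_i\ell(\tau_i,t^i,\eta^i)>0$ whenever $(t^i,\eta^i)\to(t^\circ,\eta^\circ)$.*

*Proof:* The set $W=\{w\in\mathbb Z^n:w\cdot\psi<0\text{ on }Z\}$ is enumerable. Take $D$ from (5). Compute a polynomial $\Theta\ge0$ with $|D(p)-D(k)|^2\le\Theta(p)|p-k|^2$ whenever $|p-k|_\infty\le1/2$. A large multiple of $(1+|p|^2)^{\deg D}$ works. Define
$$E=2D(p)^2+2\Theta(p)\rho,\qquad\ell=\bar p\cdot\psi(t,\eta)-n-n(1+|p|^2)E .$$

Let $(t,\eta)\in Z$, so that $\|\psi\|\le n$. If $E\ge1$, then $\ell\le0$ because $\bar p\cdot\psi\le n|p|$. If $E<1$, a lattice point $k$ nearest to $p$ satisfies $D(k)^2\le E<1$. Then $\bar k\in W$, so $\bar p\cdot\psi\le\bar k\cdot\psi+n/2<n$, and again $\ell\le0$.

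For the second claim, take an affine function $g$ that is positive at $\eta^\circ$ and negative on the compact convex set $Z_{t^\circ}$. On the compact set $Z\cap\{g\ge0\}$, the time $t$ stays away from $t^\circ$. Hence $g(\eta)-K(t-t^\circ)^2$ is negative on $Z$ for large $K$. A rational perturbation and a large integer multiple give $w\in W$ with $w\cdot\psi(t^\circ,\eta^\circ)>n$.

Choose an integer zero $k$ of $D$ with $\bar k=w$, and take $\tau_i$ from Lemma 2. Then $E\to0$ and $\ell\to w\cdot\psi(t^\circ,\eta^\circ)-n>0$. $\square$

#### 3) The core

Choose an integer $k\ge1$ with $\deg P\le2k+1$ and
$$2|\nabla P(Y)|^2\le k(1+|Y|^{2k})\quad\text{for all }Y,\tag{6}$$
and put $M=12k+11$. The odd integer $\omega$ is fixed in the proof of Lemma 4 and depends only on $k$. For real variables $s,a,b$ with $sab\ne0$, define
$$C=\frac a{s^3},\qquad S=\frac b{s^3},\qquad\lambda=\frac{S^M}{(sC)^3}.$$

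The *nominal path* has the positions
$$s=1-t,\qquad(a,b)=s^3(\cos\theta,\sin\theta),\qquad z=\lambda^{-1}\big(Y(\tau(t))-Y^\circ\big),$$
where
$$\theta=\omega\log\frac1s,\qquad\tau(t)=\int_0^{|\sin\theta|}\frac{x^{2M-1}}{1-x^2}\,dx .$$
Along this path, $C=\cos\theta$ and $S=\sin\theta$. Call $t$ *regular* if $sab\ne0$ at time $t$. All but countably many times are regular. As $\theta$ goes from $j\varpi$ to $(j+\frac12)\varpi$, the time $t$ increases to $t_j$ and $\tau(t)$ increases from $0$ to $\infty$.

We check that the nominal path extends to a $C^2$ path on $[0,1]$. Write $z=s^3g(\theta)$ with the periodic function $g=C^3S^{-M}(Y-Y^\circ)$.

- Near $S=0$, the function $g$ is $S^M$ times an analytic function of $\theta$.
- Near $C=0$, the identity $d\tau/d\theta=S^{2M-1}/C$ and the bound $|Y|=1$ give $g=O(|C|^3)$, $g'=O(C^2)$ and $g''=O(|C|)$.

So $g$ is $C^2$, and $z,\dot z,\ddot z$ tend to zero as $t\to1$. The same holds for $(a,b)$. The initial data are rational: $z(0)=\dot z(0)=0$, and $(a,b)$ starts at $(1,0)$ with velocity $(-3,\omega)$.

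Let $\zeta$ collect the positions $(s,a,b,z)$ and their velocities $(w_s,w_a,w_b,w)$, all regarded as independent variables. Let $\zeta^*(t)$ be the nominal path together with its derivative.

**Lemma 4.** *For every bounded box centered at the origin, there are a polynomial map $G=(G_{\rm pos},G_{\rm vel})$ of $\zeta$, an integer $l\ge1$ and $c>0$ such that*
$$\frac d{dt}G_{\rm vel}(\zeta^*(t))=G_{\rm pos}(\zeta^*(t)),\qquad G_{\rm vel}(\zeta^*(1))=0,\tag{7}$$
$$\nabla G\succeq c\,(sab)^{2l}I\quad\text{on the box.}\tag{8}$$

*Proof:* Constants, including those hidden in $\lesssim$ and $\gtrsim$, may depend on the box and on $\omega$. We add variables in three steps, using the following rule. Suppose that $G(\xi)$ and $\tilde G(\xi,\tilde\xi)$ satisfy
$$\nabla G\succeq\phi I,\qquad\nabla_{\tilde\xi}\tilde G\succeq\tilde\phi I,\qquad|\nabla_\xi\tilde G|^2\le K_0\,\phi\tilde\phi\tag{9}$$
with functions $\phi,\tilde\phi\ge0$. By Young's inequality, the Jacobian of $(KG,\tilde G)$ is then $\succeq\frac12\min(\phi,\tilde\phi)I$ for every integer $K\ge(K_0+1)/2$. Multiplying $G$ by $K$ preserves (7).

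*a) The clock.* In the variables $(s,w_s)$, take $G=(s,\ K(w_s+1)-s^2/2)$. On the nominal path the second component is $-s^2/2$, so (7) holds. For large $K$ the Jacobian is $\succeq\frac12I$ on the box.

*b) The oscillator.* Let $o=(a,b)$ and $w_o=(w_a,w_b)$, and let $\mathsf J$ be the counterclockwise rotation by a right angle. Take $\tilde G$ to be the gradient in $(o,w_o)$ of
$$s^4\Big(\tfrac12|sw_o+2o-\omega\mathsf Jo|^2+5|o|^2\Big).$$
On the nominal path, $s\dot o=-3o+\omega\mathsf Jo$. There the velocity component of $\tilde G$ is $-s^5o$, and the position component is its time derivative $s^4(8o-\omega\mathsf Jo)$. So (7) holds.

The Hessian in $(o,w_o)$ is $\succeq cs^6I$, and $|\partial_s\tilde G|\lesssim|s|^3$. By (9), the combined map has Jacobian $\succeq cs^6I$, with a smaller $c$.

*c) The search flow.* For $sab\neq0$, put
$$\kappa=\frac{sCS}\omega,\qquad\beta=MC^2+3S^2+\frac{3CS}\omega,$$
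$$\Psi=\frac{s^{\omega-1}C^{M-1}}{S^{M+1}},\qquad\chi=\frac{1+(C^2+S^2)^{2M}}2 .$$
Since $M$ and $\omega$ are odd, $\Psi>0$. Introduce the variables
$$y=\lambda z,\qquad v=\lambda(\kappa w+\beta z),\qquad Y=Y^\circ+y,$$
and define
$$A=\chi\big(My+k(|Y|^{2k}-1)Y\big)+CSy-v,\qquad B=v-S^{2M}P(Y)-y,$$
$$\tilde G=(\tilde G_z,\tilde G_w)=\Psi\lambda\,(A+\beta B,\ \kappa B).$$

*Polynomiality.* The map $\tilde G$ is polynomial in $(z,w)$, with coefficients that are Laurent polynomials in $(s,a,b)$. We bound their exponents from below.

The maps $A,B$ are polynomials in $(C,S,y,v)$ of degree at most $2k+1$ in $(y,v)$. Hence every exponent of $a$ in $\tilde G$ is at least $(M-1)-3-3(2k+1)=6k+4$.

Every monomial of $A$ and $B$ contains a coordinate of $y$, a coordinate of $v$, or the factor $S^{2M}$. Hence every exponent of $b$ is at least $-(M+1)+M+M=M-1$.

Finally, $\omega$ enters the exponents only through the factor $s^{\omega-1}$ in $\Psi$. So every exponent of $s$ is at least $\omega-\omega_0$, where $\omega_0\ge0$ depends only on $k$. Fix an odd $\omega\ge2\omega_0+15$. Then $\tilde G$ is a polynomial divisible by $s$, and
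$$|\nabla_{(s,a,b)}\tilde G|^2\lesssim s^{2(\omega-\omega_0-1)}a^{12k+6}b^{2M-4}\lesssim s^6\tilde\phi,\qquad\tilde\phi:=s^{\omega+7}a^{M-5}b^{M+1}.\tag{10}$$

*Identity (7).* Along the nominal path, at regular times, let $\partial=\kappa\,d/dt=CS\,d/d\theta$. Then
$$\partial\log s=-CS/\omega,\qquad\partial\log|C|=-S^2,\qquad\partial\log|S|=C^2,\qquad\partial\tau=S^{2M}.$$
It follows that $\partial\log|\lambda|=\beta$ and $\partial\log|\Psi\kappa|=-(M+CS)$, and that $v=\partial y=S^{2M}P(Y)$. Also $\chi=|Y|=1$. Hence $A=(M+CS)y-v$ and $B=-y$, and
$$\frac d{dt}\tilde G_w=\kappa^{-1}\partial(-\Psi\kappa\lambda y)=\Psi\lambda\big((M+CS)y-\beta y-v\big)=\tilde G_z .$$
Both sides are continuous on $[0,1]$, so the identity holds at all times. The terminal condition holds because $s$ divides $\tilde G$.

*Monotonicity.* Fix any $(s,a,b)$ in the box with $sab\ne0$. The identity $C^2+S^2=1$ may now fail, but we always have $1\le2\chi$, $S^{4M}\le2\chi$ and $|CS|\le\chi$. The Jacobian of $Y\mapsto(|Y|^{2k}-1)Y$ is $\succeq(|Y|^{2k}-1)I$. For infinitesimal variations of $(z,w)$, we therefore obtain
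$$\delta y\cdot\delta A+\delta v\cdot\delta B\ge\chi\big(M-k-1+k|Y|^{2k}\big)|\delta y|^2-\big(2+S^{2M}|\nabla P|\big)|\delta y||\delta v|+|\delta v|^2 .$$
By Young's inequality and (6), the subtracted term is at most
$$\tfrac12|\delta v|^2+\big(4+S^{4M}|\nabla P|^2\big)|\delta y|^2\le\tfrac12|\delta v|^2+\chi\big(8+k+k|Y|^{2k}\big)|\delta y|^2 .$$
Since $M\ge2k+10$, this gives
$$\delta z\cdot\delta\tilde G_z+\delta w\cdot\delta\tilde G_w=\Psi(\delta y\cdot\delta A+\delta v\cdot\delta B)\ge\tfrac12\Psi\big(|\delta y|^2+|\delta v|^2\big).$$

Now $\delta z=\delta y/\lambda$ and $\delta w=(\delta v-\beta\,\delta y)/(\lambda\kappa)$. On the box, $1+|\beta|+|\kappa|\lesssim s^{-6}$. Hence the quadratic form of $\nabla_{(z,w)}\tilde G$ on unit vectors is
$$\gtrsim\Psi\lambda^2\kappa^2s^{12}=\omega^{-2}s^{\omega+7}C^{M-5}S^{M+1}\gtrsim\tilde\phi .$$
By continuity, $\nabla_{(z,w)}\tilde G\succeq c\tilde\phi I$ on the whole box. Together with (10) and step b), this verifies (9). Finally, $\min(s^6,\tilde\phi)\gtrsim(sab)^{2l}$ for large $l$, which proves (8). $\square$

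#### 4) The monotone game

Let $\mathcal U=\{\pm1\}^m$. A *drive* is a controlled chain with states $(i,j)\in\mathcal U\times\mathcal U$. At rate $r$, the entry $i$ is replaced by the current action. At rate $r$, the *label* $j$ is replaced by $i$.

Write $\langle\cdot\rangle$ for averages over the agents in the drive. For a rational gain $g>0$, define its position $z=g\langle j\rangle$ and its velocity $w=gr\langle i-j\rangle$. Under every policy,
$$\dot z=w,\qquad r^{-2}\ddot z+2r^{-1}\dot z+z=g\langle u\rangle.\tag{11}$$
State-independent policies realize every measurable $\langle u\rangle\in[-1,1]^m$. Consequently, any given path with Lipschitz derivative and rational initial data can be followed by a drive with a large enough gain. For this, let the initial entries be independent, with $\langle j\rangle=z(0)/g$ and $\langle i\rangle=(z(0)+\dot z(0)/r)/g$.

*Proof of Theorem 6:* The state space is the disjoint union of the following blocks, with no jumps between blocks.

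- The *output* is one drive with gain $1$, mass $1-\varepsilon_0$ and a uniform initial state. Its position is $\eta=L\mu$ and its velocity is $w_\eta$. By (11), its possible paths are exactly the admissible ones.
- The *core* has one drive for each scalar position in $\zeta$, of which we read the first coordinate. Gains and initial laws are chosen so that $\zeta^*$ can be followed.
- The *alarm* has the states "off" and "on". Its agents start in "off" and jump to the absorbing state "on" at rate $1$ when $u_1=1$. The fraction $e$ in "on" is nondecreasing.

The core and alarm blocks share the mass $\varepsilon_0$ equally. Block masses are constant in time, so $\xi=(\zeta,e,\eta,w_\eta)$ equals $O\mu$ for a rational matrix $O$. Choose a centered box containing $O\mathcal P(\mathcal X)$, and take $G$ from Lemma 4. Nothing so far depends on $Z$.

*a) The reward.* Take $\ell$ from Lemma 3. Multiplying it by a power of $Y_0$ makes it a polynomial in $(Y,t,\eta)$. Substitute $Y=Y^\circ+\lambda z$ and $t=1-s$, and multiply by a large even power of $sab$. The result is a polynomial $H(s,a,b,z,\eta)$ that is affine in $\eta$ and divisible by $(sab)^{2l+3}$.

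For an admissible $\eta$, let $h_\eta(t)$ be the value of $H$ at the nominal positions and $\eta(t)$. This function is continuous. It has the sign of $\ell(\tau(t),t,\eta(t))$ at regular times and vanishes at all other times, including $t=1$.

Let $R$ be the formal time derivative of $H$, that is, the product of $\nabla H$ with the velocity variables. It is affine in $(\eta,w_\eta)$ and divisible by $(sab)^{2l+2}$. With $\Phi=eR$, define
$$F(\xi)=\big(KG(\zeta)+\nabla_\zeta\Phi,\ \ Ke+R,\ \ -\nabla_{(\eta,w_\eta)}\Phi\big),\qquad f(\mu)=-O^\top F(O\mu).$$

In the quadratic form of $\nabla F$, the terms mixing $(\zeta,e)$ with $(\eta,w_\eta)$ cancel. The Hessian of $\Phi$ in $(\eta,w_\eta)$ is zero, and its Hessian in $(\zeta,e)$ is divisible by $(sab)^{2l}$. By (8), for a large integer $K$ that can be computed from the coefficients of $H$,
$$\delta\xi\cdot\nabla F\,\delta\xi\ge(sab)^{2l}\big(|\delta\zeta|^2+\delta e^2\big)\quad\text{on the box.}\tag{12}$$
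Thus $f$ is monotone. Moreover, $\mu\in\mathcal M$ is an equilibrium exactly when $\xi=O\mu$ satisfies
$$\int_0^1F(\xi_t)\cdot(\tilde\xi_t-\xi_t)\,dt\ge0\quad\text{for all }\tilde\xi\in O\mathcal M.\tag{13}$$

*b) Equilibria with nominal core.* Let $\xi=(\zeta^*,0,\eta,\dot\eta)$ with $\eta$ admissible. Then $F(\xi)=(KG(\zeta^*),\dot h_\eta,0)$. Every competing core path starts at the nominal positions, and its velocities are the derivatives of its positions. By (7), the core therefore contributes zero to (13). What remains is
$$\int_0^1\dot h_\eta\,\tilde e\,dt=-\int_0^1h_\eta\,\dot{\tilde e}\,dt .$$
We always have $\dot{\tilde e}\ge0$, and $\dot{\tilde e}$ can be made positive exactly on $\{h_\eta>0\}$. Hence $\xi$ satisfies (13) if and only if $h_\eta\le0$ on $[0,1]$. By Lemma 3, this holds whenever the graph of $\eta$ lies in $Z$. This proves the first assertion, and it provides an equilibrium $\xi^*$ with nominal core and $e=0$.

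*c) All equilibria have this form.* Let $\xi$ be any equilibrium. Adding (13) for $\xi$ and for $\xi^*$ gives
$$\int_0^1(F(\xi_t)-F(\xi^*_t))\cdot(\xi_t-\xi_t^*)\,dt\le0 .$$
By (12), the integrand is at least $|\zeta_t-\zeta_t^*|^2+e_t^2$ times the average of $(sab)^{2l}$ over the segment from $\xi_t^*$ to $\xi_t$. This average is positive at regular times. So $\zeta=\zeta^*$ and $e=0$, and step b) gives $h_\eta\le0$.

Suppose that $\eta(t_j)\notin Z_{t_j}$. Take $\tau_i\to\infty$ from Lemma 3, and choose regular times $t^i\to t_j$ with $\tau(t^i)=\tau_i$. Then $h_\eta(t^i)>0$ for large $i$, a contradiction. This proves the second assertion. $\square$

#### 5) The affine game

*Proof of Theorem 4:* We extend the game of Theorem 1 to an affine game whose equilibrium mean fields have exactly the $\mathcal X$-marginals $\mathcal E$. This suffices, since taking marginals is computable and does not increase distances. Below, $\mu(x)$ denotes the marginal mass of $x\in\mathcal X$.

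List the monomials $\mathfrak m_k$ of degrees $1,\ldots,\deg f$ in these masses, by increasing degree. We define linear functions $O_k$ of the extended mean field that will equal $\mathfrak m_k$ in equilibrium. In degree one, take $O_k=\mathfrak m_k$.

Otherwise write $\mathfrak m_k=\mu(x_k)\mathfrak m_{k'}$ with $k'<k$, and choose a rational $B_k>0$ with $|O_{k'}|\le B_k$ on the simplex. Give every agent a new bit, initially $0$. It switches on at rate
$$\mathbf 1\{x=x_k\}\,\frac{O_{k'}+B_k}{2B_k}\in[0,1]$$
and switches off at one minus this rate. These rates are affine in the mean field. The mass $p_k$ of agents with bit $1$ satisfies
$$\dot p_k+p_k=\mu(x_k)\,\frac{O_{k'}+B_k}{2B_k}.\tag{14}$$

The right side is Lipschitz in time, uniformly over policies, and it is rational at $t=0$. Also give every agent the coordinates of a drive with $m=r=1$, controlled by a new action coordinate. Choose its gain $g_k$ and initial law so that its position $z_k$ can follow every possible path of $p_k$. With $w_k$ its velocity, put
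$$O_k=2B_k(z_k+w_k)-B_k\mu(x_k).$$

An agent's reward is $f_x$ with each $\mathfrak m_k$ replaced by $O_k$, plus $\sum_kj_k(p_k-z_k)$, where $j_k$ is the agent's label in drive $k$. This reward is affine in the mean field and does not depend on the agent's own bits. A deviating agent controls its original state and each drive separately. Its possible $\mathcal X$-marginals form $\mathcal M$, by the description in the proof of Lemma 1.

The equilibrium condition therefore splits. For drive $k$, it says that
$$\int_0^1(p_k-z_k)(\tilde z_k-z_k)\,dt\le0$$
for every attainable path $\tilde z_k$. Since $p_k$ is attainable, this is equivalent to $z_k=p_k$. By (14) and induction, we then have $O_k=\mathfrak m_k$ for all $k$. The remaining condition says that the $\mathcal X$-marginal lies in $\mathcal E$. Conversely, every element of $\mathcal E$ lifts to an equilibrium by steering $z_k=p_k$ for one $k$ after another. $\square$

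## References

[1] M. Huang, R. P. Malhamé, and P. E. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.*, 2006.

[2] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, 2007.

[3] D. A. Gomes, J. Mohr, and R. R. Souza, "Continuous time finite state mean field games," *Appl. Math. Optim.*, 2013.

[4] Y. Eich, C. Fabian, K. Cui, and H. Koeppl, "Approximately solving continuous-time mean field games with finite state spaces," arXiv:2602.23174, 2026.

[5] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM J. Comput.*, 2010.

[6] S. Perrin, J. Pérolat, M. Laurière, M. Geist, R. Elie, and O. Pietquin, "Fictitious play for mean field games: Continuous time analysis and applications," *NeurIPS*, 2020.

[7] N. Isobe, K. Abe, and K. Ariu, "Last iterate convergence in monotone mean field games," arXiv preprint, 2024.

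[8] E. Bayraktar, I. Ekren, L. Vy, and Z. Zhang, "Primal–dual Kullback–Leibler Mirror-Prox for dynamic mean field games," arXiv:2611.21837, 2026.

[9] B. Yardim, A. Goldman, and N. He, "When is mean-field reinforcement learning tractable and relevant?" arXiv:2402.05757, 2024.

[10] M. Ummels and D. Wojtczak, "The complexity of Nash equilibria in stochastic multiplayer games," *Log. Methods Comput. Sci.*, 2011.

[11] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," *Log. Methods Comput. Sci.*, 2015.

[12] G. Vigeral and Y. Viossat, "Semi-algebraic sets and equilibria of binary games," arXiv:1601.01895, 2016.

[13] F. E. Browder, "Existence and approximation of solutions of nonlinear variational inequalities," *Proc. Natl. Acad. Sci. USA*, 1966.

[14] D. Richardson, "Some undecidable problems involving elementary functions of a real variable," *J. Symb. Log.*, 1968.

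[15] D. S. Graça, M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, 2008.

[16] R. Cardona, E. Miranda, and D. Peralta-Salas, "Turing universality of the incompressible Euler equations and a conjecture of Moore," *Int. Math. Res. Not.*, 2022.

[17] E. Asarin and O. Maler, "Achilles and the tortoise climbing up the arithmetical hierarchy," *J. Comput. Syst. Sci.*, 1998.

[18] O. Bournez and R. Gozzi, "Solvable initial value problems ruled by discontinuous ordinary differential equations," arXiv:2405.00165, 2024.

[19] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Econ. Theory*, 1986.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[21] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.
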